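\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\hu}{\widehat{u}}
\newcommand{\tu}{\widetilde{u}}
\newcommand{\wc}{\rightsquigarrow}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Jone}{\mathrm{J}_1}
\newcommand{\Mone}{\mathrm{M}_1}
\newcommand{\dJ}{d_{\mathrm{J}}}
\newcommand{\dM}{d_{\mathrm{M}}}
\newcommand{\dP}{d_{\mathrm{P}}}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\pr}{\operatorname{pr}}

\title[Regularization paths with jumps]{Weak convergence of regularization paths with jumps in penalized M-estimation}
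\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Germain and Roueff proved a functional central limit theorem for the regularization path of a penalized
M-estimator. They assume that the limit contrast has a well separated minimizer for every penalty weight, which fails
for the $\ell^0$ and bridge penalties. We remove this assumption when the score has a non-singular covariance. For any
penalty satisfying their growth condition and any constraint set, the path is approximated in Skorokhod's $\Jone$
metric by the path of the Gaussian problem with the same penalty. No convexity, continuity, uniqueness or convergence
of the penalty is required. When the tuning parameter enters smoothly but non-linearly, as in SCAD and MCP, the
approximation holds in the $\Mone$ metric and may fail in $\Jone$. These results follow from a quantitative pathwise
argmin theorem: an error $\eps$ on the contrast moves the law of the whole path by $O(\eps^{1/6})$ in Prokhorov
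distance, uniformly over penalties. The exponent $1/6$ is optimal in dimension at least two.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $M_n$ be a contrast process on a set $\Phi\subset\R^p$, designed to estimate a point $\beta\in\Phi$ from $n$
observations, and let $J_n$ be a deterministic penalty. The \emph{regularization path} assigns to each weight $t$ a
minimizer $\hb_n(t)$ of
\begin{equation}\label{eq:contrast}
\Lambda_n(\phi,t)=M_n(\phi)+t\,J_n(\phi),\qquad\phi\in\Phi .
\end{equation}
We study $\sqrt n(\hb_n-\beta)$ as a random function of $t$. We take $t\in[0,1]$, since any interval $[0,L]$ reduces to
this one by rescaling the penalty.

For a single weight, the limit law was obtained by Knight and Fu \cite{KF} for least squares; see \cite{PL} for
thresholding estimators under moving parameters and \cite{HWB} for general contrasts. Germain and Roueff \cite{GR}
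proved the convergence of the whole path in the sup norm, for all contrasts satisfying the conditions of Pollard
\cite{Pol}. Their result \cite[Theorem~6]{GR} rests on a pathwise version \cite[Theorem~3]{GR} of the argmin theorem
of Kim and Pollard \cite{KP}. It requires the limit contrast to have a unique minimizer, well separated uniformly in
$t$. Kato \cite{Kato} obtained limit theorems for argmin processes of convex contrasts. Uniformity in the weight is
also available for the lasso when $p$ is proportional to $n$ \cite{MM}, a regime that we do not consider.

With a non-convex penalty the limit path typically jumps, and at a jump the minimizer is not unique. For this reason
only finite-dimensional convergence is obtained for the $\ell^0$ penalty in \cite[Section~5.3]{GR}. The argmin
theorems that allow several limit minimizers \cite{Fer,SS} and the almost sure uniqueness theorem of Cox \cite{Cox}
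concern one contrast at a time. They do not describe the path near the random weights at which it jumps. To our
knowledge, no functional limit theorem covering such paths is available.

We prove one here, for arbitrary penalties. We also bound the error of the approximation, uniformly over penalties,
with an optimal exponent. The reason why no assumption on the shape of the penalty is needed is that, almost surely,
the limit contrast has \emph{at most two minimizers for all weights simultaneously}, namely the left and right limits
of the path.

The simplest application is to the linear model $y_k=x_k^T\beta+\xi_k$, where the $x_k\in\R^p$ are deterministic and
the $\xi_k$ are i.i.d., centered, with variance $\sigma^2\in(0,\infty)$. For $\gamma\in[0,1]$, with the convention
$|x|^0=\one_{\{x\ne0\}}$, let
\begin{equation}\label{eq:bridge}
\Lambda_n(\phi,t)=\frac1n\sum_{k=1}^n(y_k-x_k^T\phi)^2+t\,n^{\gamma/2-1}\sum_{j=1}^p|\phi_j|^\gamma,\qquad\phi\in\R^p .
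\end{equation}
We use the design conditions of \cite{KF,GR}.

\begin{assumption}\label{as:design}
$\Gamma_n=n^{-1}\sum_{k=1}^nx_kx_k^T$ tends to a positive-definite matrix $\Gamma$, and
$\max_{k\le n}\|x_k\|^2=o(n)$.
\end{assumption}

By the Lindeberg--Feller theorem, $W_n=-2n^{-1/2}\sum_{k=1}^n\xi_kx_k$ then converges in law to
$W\sim\mathcal N(0,4\sigma^2\Gamma)$. Let $\tu_n$ and $\hu$ be the c\`adl\`ag paths of minimizers, over $u\in\R^p$, of
\[
W^Tu+u^T\Gamma u+t\sum_{j=1}^p|\sqrt n\beta_j+u_j|^\gamma
\qquad\text{and}\qquad
W^Tu+u^T\Gamma u+t\sum_{j:\,\beta_j=0}|u_j|^\gamma ,
\]
respectively. Almost surely they exist and are unique, by Theorem~\ref{th:argmin} below. We write $\dP$ for the
Prokhorov distance between the laws of two random elements. For paths it is computed here from the $\Jone$ metric.

\begin{theo}\label{th:ls}
Suppose that Assumption~\ref{as:design} holds, and let $\hb_n$ be a random c\`adl\`ag path of minimizers
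of~\eqref{eq:bridge}. There is a constant $C$, depending only on $p$, $\Gamma$ and $\sigma$, such that for all $n$,
all $\beta\in\R^p$ and all $\gamma\in[0,1]$,
\[
\dP\big(\sqrt n(\hb_n-\beta),\,\tu_n\big)\le C\big(\dP(W_n,W)+\|\Gamma_n-\Gamma\|\big)^{1/6}.
\]
For fixed $\beta$ and $\gamma\in[0,1)$, we have $\sqrt n(\hb_n-\beta)\wc\hu$ in the $\Jone$ topology.
\end{theo}

\begin{remark}
The sup norm cannot be used here. For $p=1$, $\beta=0$ and $\gamma=0$, the path $\hu$ jumps at $W^2/(4\Gamma)$ when
this number is in $(0,1)$. If the noise takes finitely many values, the jump times of all the $\hb_n$ lie in one
countable set. The paths with this property form a closed set for the sup norm, and $\hu$ is outside it with positive
probability.
\end{remark}

Section~\ref{sec:argmin} contains the main result, a pathwise argmin theorem, and shows that it is sharp.
Section~\ref{sec:pen} applies it to penalized M-estimation. Section~\ref{sec:affine} presents the deterministic
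results on which it relies. Examples are given in Section~\ref{sec:ex} and concluding comments in
Section~\ref{sec:concl}. The proofs are collected in the appendix.

\section{A pathwise argmin theorem without uniqueness}\label{sec:argmin}

Let $\D$ be the space of c\`adl\`ag functions from $[0,1]$ to $\R^p$, with the convention $x(0-)=x(0)$. The $\Jone$
metric is
\[
\dJ(x,y)=\inf_\lambda\ \sup_t\ \max\big(|\lambda(t)-t|,\ \|x(t)-y(\lambda(t))\|\big),
\]
where $\lambda$ ranges over the increasing homeomorphisms of $[0,1]$. The \emph{completed graph} of $x$ is the set of
$(t,u)$ with $u$ on the segment $[x(t-),x(t)]$. A \emph{parametrization} of $x$ is a continuous map
$s\mapsto(\tau(s),X(s))$ from a compact interval onto this graph that never moves backwards along it. The (strong)
$\Mone$ metric is
\[
\dM(x,y)=\inf\ \sup_s\ \max\big(|\tau(s)-\tau'(s)|,\ \|X(s)-Y(s)\|\big),
\]
where the infimum is over parametrizations $(\tau,X)$ of $x$ and $(\tau',Y)$ of $y$ on a common interval. We have
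$\dM\le\dJ$, both metrics are separable, and both Borel $\sigma$-fields are generated by the coordinates
\cite[Chapters~11 and~12]{Whitt}. For non-measurable maps, outer probability $P^*$ and weak convergence $\wc$ are
understood as in \cite{VW}. We put $\br u=1+\|u\|$.

Let $U$ be an arbitrary subset of $\R^p$ containing $0$. We consider the contrast
\begin{equation}\label{eq:L}
\LL(u,t)=W^Tu+H(u,t),\qquad u\in U,\ t\in[0,1],
\end{equation}
where $W$ is a random vector and $H$ is deterministic. A dot denotes differentiation in $t$.

\begin{assumption}\label{as:limit}
For some constant $B\ge1$:
\begin{enumerate}[(i)]
\item $W$ has a density bounded by $w\mapsto B\exp(-\|w\|/B)$;
\item $H(0,t)=0$ and $\|u\|^2/B-B\le H(u,t)\le B\br u^2$ for all $u$ and $t$;
\item for each $u$, the derivative $\dot H(u,\cdot)$ exists, is bounded in absolute value by $B\br u^2$, and is
$B\br u^2$-Lipschitz.
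\end{enumerate}
We speak of the \emph{linear case} if moreover $H(u,t)=u^T\Gamma u+tK(u)$ for some function $K$ and some symmetric
matrix $\Gamma$ with eigenvalues in $[1/B,B]$.
\end{assumption}

No regularity in $u$ is assumed. Accordingly, a \emph{minimizer} of $\LL(\cdot,t)$ means the limit of a convergent
minimizing sequence. This is the usual notion when $U$ is closed and $H(\cdot,t)$ is lower semicontinuous.

We call $y:[0,1]\to U$ an \emph{$\eps$-selection} if there is a function $\LL'=\LL+\rho$ such that, for all $u,t,t'$,
\begin{gather}
|\rho(u,t)|\le\eps\br u^2,\qquad|\rho(u,t)-\rho(u,t')|\le\sqrt\eps\,\br u^2\,|t-t'|,\label{eq:rho}\\
\LL'(y(t),t)\le\inf_{u\in U}\LL'(u,t)+\eps .\label{eq:near}
\end{gather}
We call $y$ an \emph{$\eps$-path} if in addition $y\in\D$ and $y$ is \emph{coherent} for this $\LL'$, that is,
\begin{equation}\label{eq:coh}
\LL'(y(t),t)\le\LL'(y(t'),t)\qquad\text{for all }t,t' .
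\end{equation}
Coherence says that no point of the path is beaten, at its own weight, by another point of the path. It holds for exact
minimizers, and also for exact minimizers over any set of candidates that does not depend on $t$. These definitions
apply to each realization of $W$, so $\rho$ may depend on $W$ and on any other randomness.

\begin{theo}\label{th:argmin}
Under Assumption~\ref{as:limit}, the following assertions hold for all $\eps,\delta\in(0,1]$, with a constant $C$
depending only on $p$ and $B$.
\begin{enumerate}[(a)]
\item Almost surely, there is exactly one $\hu\in\D$ such that $\hu(t)$ is a minimizer of $\LL(\cdot,t)$ for every
$t$. It is a Borel function of $W$. Almost surely, for every $t$, each minimizer of $\LL(\cdot,t)$ lies on the segment
$[\hu(t-),\hu(t)]$, and in the linear case it is one of the two endpoints.
\item Outside an event of probability at most $C\sqrt\eps/\delta^2$, every $\eps$-path $y$ satisfies
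\[
\dM(y,\hu)\le\delta .
\]
Outside the same event, for every $\eps$-selection $y$ and every $t$, the completed graph of $\hu$ contains a point
$(t',u')$ with $|t-t'|\le\delta$ and $\|y(t)-u'\|\le\delta$.
\item In the linear case, outside an event of probability at most $C(\sqrt\eps/\delta^2+\eps/\delta^5)$, every
$\eps$-path $y$ satisfies
\[
\dJ(y,\hu)\le\delta .
\]
\end{enumerate}
\end{theo}

With $\delta=\eps^{1/6}$, both probabilities are $O(\eps^{1/6})$. Hence any random $\eps$-path is at Prokhorov distance
$O(\eps^{1/6})$ from $\hu$, for $\dM$ in general and for $\dJ$ in the linear case. The next result shows that the
exponent cannot be improved, and that $\dJ$ cannot replace $\dM$ in~(b).

\begin{theo}\label{th:sharp}
Let $W$ be standard Gaussian.
\begin{enumerate}[(a)]
\item Let $p\ge2$. There are $B$ and $c>0$ such that, for all small $\eps>0$, one can find a contrast satisfying
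Assumption~\ref{as:limit} in the linear case and a deterministic function $\rho(u)$ with $|\rho|\le\eps$, for which the
c\`adl\`ag path of exact minimizers of $\LL+\rho$ is at Prokhorov distance at least $c\,\eps^{1/6}$ from $\hu$, for both
$\dM$ and $\dJ$.
\item Let $p=1$, $U=\R$ and $H(u,t)=u^2+t^2-(t-|u|)_+^2$. Then Assumption~\ref{as:limit} holds, but for every $\eps>0$
the path $y$ of exact minimizers of $\LL(u,t)+\eps u^2$ satisfies $\dJ(y,\hu)\ge|W|/4$ on the event $\{|W|<2\}$.
\end{enumerate}
\end{theo}

\begin{remark}
Coherence cannot be dropped from the bounds on $\dM$ and $\dJ$. Just after a jump time $t$ of $\hu$, a near minimizer
may alternate between $\hu(t-)$ and $\hu(t)$ as often as it likes. The second statement in
Theorem~\ref{th:argmin}(b) is what remains true for such selections.
\end{remark}

\section{Penalized M-estimation}\label{sec:pen}

We allow a general dependence on the tuning parameter and set
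\[
\Lambda_n(\phi,t)=M_n(\phi)+J_n(\phi,t),\qquad\phi\in\Phi,\ t\in[0,1],
\]
where $\Phi$ is any subset of $\R^p$ containing $\beta$ and $J_n$ is deterministic. The penalty is called
\emph{linear} if $J_n(\phi,t)=tJ_n(\phi)$, as in~\eqref{eq:contrast}. Define
\[
U_n=\{\sqrt n(\phi-\beta):\phi\in\Phi,\ \|\phi-\beta\|\le1\},\qquad
K_n(u,t)=n\{J_n(\beta+u/\sqrt n,t)-J_n(\beta,t)\}.
\]

\begin{assumption}\label{as:M}\quad
\begin{enumerate}[(i)]
\item There are positive-definite matrices $\Gamma,\Sigma$ and random vectors $W_n\wc W\sim\mathcal N(0,\Sigma)$ such
that, for every deterministic sequence $r_n\to0$,
\[
\sup_{u\in U_n,\ \|u\|\le r_n\sqrt n}
\frac{\big|n\{M_n(\beta+u/\sqrt n)-M_n(\beta)\}-W_n^Tu-u^T\Gamma u\big|}{\br u^2}=o_{P^*}(1).
\]
\item There is $B_0$ such that, for all $n$ and $u\in U_n$, we have $K_n(u,0)=0$, and $\dot K_n(u,\cdot)$ exists, is
bounded in absolute value by $B_0\br u$, and is $B_0\br u$-Lipschitz.
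\item The $\Phi$-valued process $\hb_n$ satisfies
\[
\sup_t\|\hb_n(t)-\beta\|=o_{P^*}(1),\qquad
\sup_t\Big\{\Lambda_n(\hb_n(t),t)-\inf_{\phi\in\Phi}\Lambda_n(\phi,t)\Big\}=o_{P^*}(1/n).
\]
\end{enumerate}
\end{assumption}

Condition (i) is the usual quadratic expansion. It follows from Pollard's conditions, (P-1)--(P-4) in \cite{GR}, when
$\beta$ is an interior minimizer of the mean contrast and the score has a non-singular covariance. In that case
$2\Gamma$ is the Hessian of the mean contrast. For a linear penalty, (ii) reads
\[
n\,|J_n(\phi)-J_n(\beta)|\le B_0(1+\sqrt n\,\|\phi-\beta\|)\qquad\text{for }\|\phi-\beta\|\le1,
\]
which is the growth condition of \cite[Theorem~6]{GR}. The uniform consistency in (iii) is also assumed in that
theorem. Sufficient conditions for it, which do not involve the shape of the penalty, are given in
\cite[Theorems~4 and~5(a), Proposition~1]{GR}.

Put $\hu_n=\sqrt n(\hb_n-\beta)$. Let $d=\dJ$ if the penalty is linear, and $d=\dM$ otherwise.

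\begin{theo}\label{th:clt}
Suppose that Assumption~\ref{as:M} holds.
\begin{enumerate}[(a)]
\item Let $\hb_n$ be c\`adl\`ag and coherent for $\Lambda_n$. On an extension of the probability space there are
vectors $\widetilde W_n\sim\mathcal N(0,\Sigma)$ such that
\[
d(\hu_n,\tu_n)=o_{P^*}(1),
\]
where $\tu_n$ is the c\`adl\`ag path of minimizers of $\widetilde W_n^Tu+u^T\Gamma u+K_n(u,t)$ over $U_n$.
\end{enumerate}
Suppose in addition that $\beta$ is interior to $\Phi$ and that $\dot K_n$ converges uniformly on compact subsets of
$\R^p\times[0,1]$. Let $K_\infty=\lim K_n$, and let $\hu$ be the c\`adl\`ag path of minimizers of
$W^Tu+u^T\Gamma u+K_\infty(u,t)$ over $\R^p$.
\begin{enumerate}[(a)]
\setcounter{enumi}{1}
\item If $\hb_n$ is c\`adl\`ag and coherent for $\Lambda_n$, then $\hu_n\wc\hu$ in $(\D,d)$.
\item Whether or not $\hb_n$ has these two properties, $\hu_n\wc\hu$ in $\ell^\infty(T,\R^p)$ for every compact set
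$T\subset[0,1]$ that almost surely contains no jump time of $\hu$.
\end{enumerate}
\end{theo}

\begin{remark}
For a linear penalty, the convergence of $\dot K_n$ is the convergence condition of \cite[Theorem~6]{GR}. The separation
condition of that theorem implies that $\hu$ has no jump in $T$, because $\hu(t-)$ and $\hu(t)$ are both minimizers.
Thus (c) recovers that theorem when $\Sigma$ is non-singular. Assertion (b) removes its separation and tightness
conditions, and (a) removes the convergence of the penalty as well.
\end{remark}

\section{Pathwise minimization of affine families}\label{sec:affine}

Theorem~\ref{th:argmin} reduces to a deterministic problem in which the contrast is affine in $(w,t)$. Throughout this
section $R\ge4$ and $\eps,\delta\in(0,1]$. We write $|E|$ for the Lebesgue measure of $E$, and $f\lesssim g$ for
$f\le CR^cg$ with $C$ and $c$ depending only on $p$.

Let $S$ be a non-empty compact set of points $z=(u,k,a)\in\R^p\times\R\times\R$ with $\|u\|\le R$ and $|k|\le R$, and
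let $\bar S$ be its convex hull. For $(w,t)\in\R^{p+1}$, set
\[
\ell_z(w,t)=w^Tu+tk+a,\qquad m(w,t)=\min_{z\in S}\ell_z(w,t).
\]
The function $m$ is concave. A point $z\in\bar S$ is \emph{$\eps$-optimal} at $(w,t)$ if $\ell_z(w,t)\le m(w,t)+\eps$,
and \emph{optimal} if $\ell_z(w,t)=m(w,t)$. We omit $w$ when it is fixed.

\subsection{Near ties}
For a concave function $f$ on $\R^q$, the $\eps$-superdifferential at $x$ is the convex set
\[
\partial_\eps f(x)=\{v: f(x')\le f(x)+v^T(x'-x)+\eps\ \text{ for all }x'\}.
\]
If $z$ is $\eps$-optimal at $(w,t)$, then $(u,k)\in\partial_\eps m(w,t)$. The following lemma will show that near ties
are rare.

\begin{lem}\label{lem:vol}
Let $f:\R^q\to\R$ be concave and $R$-Lipschitz in each coordinate. Let $\pr_I$ be the projection on a set $I$ of $d$
coordinates. Then, for all $\eta>0$,
\[
\int_{[-R,R]^q}|\pr_I\partial_\eta f(x)|^2\,dx\le(2R)^{q-d}(80R\eta)^d .
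\]
\end{lem}

This is a quantitative relative of the bounds of Alberti, Ambrosio and Cannarsa \cite{AAC} on the singular sets of
convex functions. For $d=1$ it is close to the estimates of Carlier, Delalande and M\'erigot \cite{CDM}, who use them to
prove the stability of the image of a measure under a single gradient map. Squared volumes of this kind appear in
Klartag's log-Laplace argument \cite{Kla}, and our proof uses the classical bound on the product of the volumes of a
symmetric body and its polar. We claim no novelty for these ingredients.

Ties do occur at some weights, so we compare points at equal values of $t-k$ rather than of $t$. This is Minty's
parametrization of a monotone graph \cite{Min}. Let $\Pi$ be the projection of $\R$ onto $[0,1]$. Given $w$ and $\eps$,
a pair $(t,z)\in[0,1]\times\bar S$ is \emph{at level} $s\in[-2R,2R]$ if $z$ is $\eps$-optimal at $t$ and
\[
t=\Pi(s+\kappa)\quad\text{for some $\kappa$ with }|\kappa-k|\le2\sqrt\eps .
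\]
If $z$ is $\eps$-optimal at $t\in[0,1]$, then $(t,z)$ is at level $t-k$. It is also at level $-2R$ if $t=0$, and at
level $2R$ if $t=1$. We define two subsets of $[-R,R]^p$.
\begin{itemize}
\item $N_1(\eps,\delta)$ is the set of $w$ for which two pairs $(t,z)$ and $(t',z')$ at a common level satisfy
$\|u-u'\|\ge\delta$.
\item $N_2(\eps,\delta)$ is the set of $w$ for which, at some $t\in[0,1]$, three points of $S$ are $\eps$-optimal and
have $u$-components at mutual distances at least $\delta$.
\end{itemize}
Both sets are closed, by compactness, and increase with $\eps$.

\begin{prop}\label{prop:two}
$|N_1(\eps,\delta)|\lesssim\sqrt\eps/\delta^2$.
\end{prop}

\begin{prop}\label{prop:three}
Suppose that $a=u^T\Gamma u$ on $S$, where $\Gamma$ is symmetric with eigenvalues in $[1/R,R]$. Then
$|N_2(\eps,\delta)|\lesssim\eps/\delta^5$.
\end{prop}

\subsection{Comparison of paths}
Given $w$, we call $y\in\D$ an \emph{$\eps$-chain} if there are a non-increasing function $\kappa$ on $[0,1]$ and, for
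each $t$, a point $z(t)=(y(t),k(t),a(t))\in S$ that is $\eps$-optimal at $t$ and satisfies
$|k(t)-\kappa(t)|\le\sqrt\eps$.

\begin{prop}\label{prop:paths}
Let $5\sqrt\eps\le\delta$ and $w\in[-R,R]^p\setminus N_1(\eps,\delta)$, and let $x,y$ be $\eps$-chains.
\begin{enumerate}[(a)]
\item We have $\dM(x,y)\le\delta$. If $z\in S$ is $\eps$-optimal at $t\in[0,1]$, the completed graph of $x$ contains a
point $(t',u')$ with $|t-t'|\le\delta$ and $\|u-u'\|\le\delta$.
\item If moreover $w\notin N_2(6\eps,\delta)$, then $\dJ(x,y)\le21\delta$.
\end{enumerate}
\end{prop}

\section{Examples}\label{sec:ex}

In this section the contrast and the estimator satisfy Assumption~\ref{as:M}(i) and~(iii), and $\hb_n$ is c\`adl\`ag and
coherent. Generalized linear models and least absolute deviations are examples of such contrasts, under the conditions
described in \cite[Section~5]{GR}. We take $\Phi=\R^p$ unless stated otherwise.

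\subsection{Information criteria and bridge penalties}
Let $J_n(\phi)=n^{\gamma/2-1}\sum_j|\phi_j|^\gamma$ with $0\le\gamma<1$. For a negated mean log-likelihood, $\gamma=0$
and $t=1$ give Akaike's criterion. Here
\begin{equation}\label{eq:Kbridge}
\dot K_n(u,t)=\sum_{j=1}^p\big(|\sqrt n\beta_j+u_j|^\gamma-|\sqrt n\beta_j|^\gamma\big).
\end{equation}
By subadditivity this is at most $p\br u$ in absolute value, and it converges to $\sum_{j:\beta_j=0}|u_j|^\gamma$
uniformly on compact sets. Theorem~\ref{th:clt}(b) gives $\hu_n\wc\hu$ in $\Jone$. This turns the finite-dimensional
convergence of \cite[Section~5.3]{GR} into a functional one.

For instance, if $F$ is a continuous loss on $\R^p$, then $x\mapsto\inf_tF(x(t))$ is $\dJ$-continuous. Hence the loss
$\inf_tF(\hu_n(t))$ of the best tuned estimator converges in law to $\inf_tF(\hu(t))$. Neither finite-dimensional nor
$\Mone$ convergence would suffice for this conclusion.

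\subsection{SCAD and MCP}
These penalties \cite{FL,Zhang} are $J_n(\phi,t)=n^{-1}\sum_jq(\sqrt n\phi_j,t)$, where $q(x,0)=0$ and, respectively,
\[
\dot q(x,t)=\frac{a\min(|x|,at)-\min(|x|,t)}{a-1}\quad(a>2),\qquad\dot q(x,t)=\min(|x|,at)\quad(a>0).
\]
The usual tuning parameter is $t/\sqrt n$. In both cases $\dot q$ is bounded and Lipschitz in $t$, uniformly in $x$. On
any compact set, $K_n(u,t)=\sum_{j:\beta_j=0}q(u_j,t)$ for large $n$. Thus $\hu_n\wc\hu$ in $\Mone$, with no condition
relating $a$ to the eigenvalues of $\Gamma$. The penalty in Theorem~\ref{th:sharp}(b) is twice the MCP with $a=1$.

\subsection{Rank penalties and constraints}
Let $\phi$ be a matrix and $J_n(\phi)=n^{-1}\operatorname{rank}(\phi)$. The functions $\dot K_n$ are uniformly bounded,
but they need not converge uniformly on compact sets. Indeed, for $\beta=\operatorname{diag}(1,0)$ they are
integer-valued, and near $0$ they vanish exactly on the surface $u_{22}(\sqrt n+u_{11})=u_{12}u_{21}$, which changes
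with $n$. Theorem~\ref{th:clt}(a) still gives the Gaussian approximation in $\Jone$. It also applies if $\phi$ is
restricted to an arbitrary set containing $\beta$, whether or not this set is approximated by a cone at $\beta$.

\section{Conclusion}\label{sec:concl}

When the score is non-degenerate, the functional central limit theorem for regularization paths needs only a growth
bound on the penalty, once the sup norm is replaced by a Skorokhod metric. The approximation is uniform over penalties,
and its worst-case order is $\eps^{1/6}$ in dimension at least two.

Our method uses a scalar tuning parameter and a limit contrast of the form~\eqref{eq:L}. Theorem~3 of \cite{GR} allows
any index set and more general limit processes, under its separation condition, and we do not extend it in that
generality. Our lower bound concerns the worst penalty and the worst perturbation. We do not claim that the exponent
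in Theorem~\ref{th:ls} is optimal for bridge regression.

\section*{Appendix: detailed proofs}

\begin{proof}[Proof of Lemma~\ref{lem:vol}]
The set $\pr_I\partial_\eta f(x)$ is contained in the $\eta$-superdifferential of the function obtained by freezing the
coordinates outside $I$. By Fubini's theorem, it is enough to take $q=d$ and to bound the integral over $\R^d$ by
$(80R\eta)^d$.

Let $g(v)=\sup_x\{f(x)-v^Tx\}$. This convex function is infinite outside $[-R,R]^d$. Put
$\Delta(x,v)=g(v)+v^Tx-f(x)\ge0$, so that $v\in\partial_\eta f(x)$ if and only if $\Delta(x,v)\le\eta$. A linear change
of variables gives
\[
\int|\partial_\eta f(x)|^2\,dx=2^d\,\big|\{(x,v,h):\ \Delta(x,v+h)\le\eta,\ \Delta(x,v-h)\le\eta\}\big| .
\]
For $g(v)<\infty$ we have the identity
\[
\Delta(x,v+h)+\Delta(x,v-h)=2\Delta(x,v)+g(v+h)+g(v-h)-2g(v).
\]
By convexity and this identity, each triple above satisfies
\[
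x\in F_v=\{x:\Delta(x,v)\le\eta\},\qquad h\in G_v=\{h:g(v+h)+g(v-h)-2g(v)\le2\eta\}.
\]
For any $x\in F_v$ and $h\in G_v$, the identity also gives $\Delta(x,v+h)\le4\eta$. Hence
\[
h^Tx+g(v+h)-g(v)=\Delta(x,v+h)-\Delta(x,v)\in[-\eta,4\eta],
\]
and $|h^T(x-x')|\le5\eta$ for all $x,x'\in F_v$ and $h\in G_v$.

Suppose that $F_v$ and $G_v$ both have positive measure. Then $G_v$ is bounded. Choose $h_1,\dots,h_d$ in its closure
that maximize $V=|\det(h_1,\dots,h_d)|$. By Cramer's rule, $G_v\subset\{\sum_ic_ih_i:|c_i|\le1\}$, so $|G_v|\le2^dV$. A
translate of $F_v$ lies in $\{x:\max_i|h_i^Tx|\le5\eta\}$, so $|F_v|\le(10\eta)^d/V$. Thus
$|F_v\times G_v|\le(20\eta)^d$ in all cases. Integrating over $v\in[-R,R]^d$ gives the result.
\end{proof}

We next record two facts on levels. If $(t,z)$ is at level $s$, the definition of $\Pi$ gives $(r-t)(s+\kappa-t)\le0$
for all $r\in[0,1]$. Therefore
\begin{equation}\label{eq:proj}
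(r-t)(s+k-t)\le2\sqrt\eps\,|r-t|,\qquad r\in[0,1].
\end{equation}
Let $(t',z')$ be at the same level. Adding~\eqref{eq:proj} with $r=t'$ and its analogue for $(t',z')$ with $r=t$, we get
\[
(t-t')(k'-k)\le4\sqrt\eps\,|t-t'|-(t-t')^2 .
\]
The left-hand side equals $(\ell_{z'}-\ell_z)(w,t)-(\ell_{z'}-\ell_z)(w,t')$, which is at least
$\ell_{z'}(w,t)-m(w,t)-2\eps$. Hence
\[
0\le\ell_{z'}(w,t)-m(w,t)\le2\eps+4\sqrt\eps\,|t-t'|-(t-t')^2 .
\]
It follows that, for two pairs at a common level,
\begin{equation}\label{eq:same}
|t-t'|\le5\sqrt\eps\qquad\text{and}\qquad z'\text{ is $6\eps$-optimal at }t .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
For $s'\in\R$, consider the Moreau envelope in the weight,
\[
f_{s'}(w)=\max_{r\in[0,1]}\{m(w,r)-(r-s')^2/2\}.
\]
It is $R$-Lipschitz, and it is concave as a partial maximum of a jointly concave function. Let $(t,z)$ be at level $s$
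for $w$, with $|s-s'|\le\sqrt\eps$. By~\eqref{eq:proj}, for $r\in[0,1]$,
\begin{align*}
\Big[rk-\frac{(r-s')^2}2\Big]-\Big[tk-\frac{(t-s')^2}2\Big]&=(r-t)(s'+k-t)-\frac{(r-t)^2}2\\
&\le3\sqrt\eps\,|r-t|-\frac{(r-t)^2}2\le5\eps .
\end{align*}
Since $m\le\ell_z$, we obtain for every $w'$
\[
f_{s'}(w')\le\ell_z(w',t)-(t-s')^2/2+5\eps\le f_{s'}(w)+u^T(w'-w)+6\eps .
\]
That is, $u\in\partial_{6\eps}f_{s'}(w)$.

Take a grid of at most $5R/\sqrt\eps$ points $s'$ that comes within $\sqrt\eps$ of every point of $[-2R,2R]$. If
$w\in N_1(\eps,\delta)$, then for some grid point $s'$ the set $\partial_{6\eps}f_{s'}(w)$ has diameter at least
$\delta$. Its projection on some coordinate then has length at least $\delta/\sqrt p$. For a given grid point and
coordinate, Lemma~\ref{lem:vol} with $d=1$ and Markov's inequality show that the set of such $w$ has measure
$\lesssim\eps/\delta^2$. We conclude by summing over grid points and coordinates.
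\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:three}]
We may assume $\eps\le\delta^2/(8R)$, since otherwise the bound follows from $|N_2(\eps,\delta)|\le(2R)^p$. Let
$w\in N_2(\eps,\delta)$, with corresponding weight $t_0$ and points $z_1,z_2,z_3$. Put $v_i=(u_i,k_i)$.

\emph{Step 1: the triangle $v_1v_2v_3$ is not too thin.} Let $[v_1,v_2]$ be its longest side. The foot of the altitude
from $v_3$ is $\bar v=(\bar u,\bar k)=(1-\theta)v_1+\theta v_2$ with $\theta\in[0,1]$, and $h=\|v_3-\bar v\|$ is the
smallest altitude. The function $G(u,k)=w^Tu+t_0k+u^T\Gamma u-m(w,t_0)$ has a Lipschitz constant $L\lesssim1$ on
$\{\|u\|\le R\}$, and $0\le G(v_i)\le\eps$. By strong convexity in $u$,
\[
-Lh\le G(\bar v)\le\eps-\frac{\theta(1-\theta)\|u_1-u_2\|^2}R=\eps-\frac{\|\bar u-u_1\|\,\|\bar u-u_2\|}R .
\]
If $h\le\delta/2$, the last two norms are at least $\delta/2$, so $Lh\ge\delta^2/(8R)$. In all cases
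$\delta^2\lesssim h$.

The minimal width of the triangle in its plane is $h$. Projecting on this plane, we see that every line of $\R^{p+1}$
is at distance at least $h/2$ from one of the $v_i$. Consequently, a convex set that contains the $v_i$ and two points
at distance $\ell$ contains a triangle of area at least $h\ell/4$.

\emph{Step 2: a large triangle persists over an interval of weights.} Let $r$ be the largest number in $(0,1]$ such that
$z_1,z_2,z_3$ are $3\eps$-optimal throughout $[t_0,t_0+r]$. We claim that, for every $t$ in this interval,
$\partial_{5\eps}m(w,t)$ contains two points at distance at least $\sqrt{\eps\delta/r}$.

If $r=1$, the points $v_1$ and $v_2$ will do, because $\eps\le\delta$. If $r<1$, some $z_i$ satisfies
$\ell_{z_i}=m+3\eps$ at $t_1=t_0+r$. Let $z_*\in S$ be optimal at $t_1$. The affine function
$t\mapsto(\ell_{z_i}-\ell_{z_*})(w,t)$ is at most $\eps$ at $t_0$ and equals $3\eps$ at $t_1$. Hence
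$k_i-k_*\ge2\eps/r$. Let $z$ be the point of $[z_i,z_*]$ with $k_i-k=2\eps/r$. Then $\ell_z\le\ell_{z_i}$ at $t_1$, and
so $\ell_z\le\ell_{z_i}+2\eps$ on $[t_0,t_1]$. Thus $z$ is $5\eps$-optimal on this interval. The set
$\partial_{5\eps}m(w,t)$ therefore contains two points at distance at least
$\max(\delta,2\eps/r)\ge\sqrt{\eps\delta/r}$, which proves the claim.

\emph{Step 3: integration.} Let $A(w,t)=\sum_I|\pr_I\partial_{5\eps}m(w,t)|^2$, where $I$ ranges over the pairs of
coordinates of $\R^{p+1}$. The squared area of a triangle is the sum of the squared areas of its projections on the
coordinate planes. By Steps~1 and~2, every $w\in N_2(\eps,\delta)$ satisfies
\[
\int_0^2A(w,t)\,dt\ \ge\ r\cdot\frac{h^2}{16}\cdot\frac{\eps\delta}r\ \gtrsim\ \eps\delta^5 .
\]
By Lemma~\ref{lem:vol} with $d=2$, the integral of $A$ over $[-R,R]^{p+1}$ is $\lesssim\eps^2$. The result follows.
\end{proof}

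\begin{proof}[Proof of Proposition~\ref{prop:paths}]
\emph{Step 1: parametrizing a chain by the level.} Let $\kappa$ and $z(\cdot)$ be associated with the chain $x$. Since
$S$ is compact and $m$ is continuous, we can take cluster points of $z(t')$ as $t'\downarrow t$, and thus assume that
$\kappa$ is right-continuous. For $t>0$, a cluster point as $t'\uparrow t$ gives a point $z^-(t)\in S$ that is
$\eps$-optimal at $t$, has $u$-component $x(t-)$, and has $k$-component within $\sqrt\eps$ of $\kappa(t-)$.

Subtract from $\kappa$ a right-continuous non-decreasing function with values in $[0,\sqrt\eps]$ that jumps at each of
the countably many discontinuities of $x$. The $k$-components of $z(t)$ and $z^-(t)$ are now within $2\sqrt\eps$ of
$\kappa(t)$ and $\kappa(t-)$, respectively. The function $\sigma(t)=t-\kappa(t)$ is right-continuous and strictly
increasing, takes values in $(-2R,2R)$, and jumps wherever $x$ does. If $\sigma(t-)<\sigma(t)$, we call
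$[\sigma(t-),\sigma(t)]$ the \emph{gap} of $x$ at $t$. Distinct gaps of $x$ are disjoint.

For $s\in[-2R,2R]$, define $(\tau(s),Z(s))$ to be $(0,z(0))$ if $s\le\sigma(0)$, and $(1,z(1))$ if $s\ge\sigma(1)$. Any
other $s$ can be written $s=(1-\theta)\sigma(t-)+\theta\sigma(t)$ for a unique $t\in(0,1]$, with $\theta\in[0,1]$; we
take $\theta=1$ if there is no gap at $t$. We then set
\[
\tau(s)=t,\qquad Z(s)=(1-\theta)z^-(t)+\theta z(t).
\]
In each case $(\tau(s),Z(s))$ is at level $s$: use $\kappa(0)$, $\kappa(1)$ and $(1-\theta)\kappa(t-)+\theta\kappa(t)$,
respectively. Moreover $Z(s)\in S$ unless $s$ is interior to a gap. Let $X(s)$ be the $u$-component of $Z(s)$. Then
$(\tau,X)$ is a parametrization of $x$, and $X$ is affine on each gap. We define $\tau'$, $Z'$ and $Y$ from $y$ in the
same way.

\emph{Step 2: proof of (a).} By~\eqref{eq:same} and since $w\notin N_1(\eps,\delta)$,
\begin{equation}\label{eq:close}
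|\tau(s)-\tau'(s)|\le\delta,\qquad\|X(s)-Y(s)\|\le\delta\qquad\text{for all }s .
\end{equation}
Hence $\dM(x,y)\le\delta$. For the second statement, compare $(t,z)$ with $(\tau(s),Z(s))$ at $s=t-k$. Comparing
$(1,z^-(1))$ and $(1,z(1))$ at level $2R$ also shows that $\|x(1)-x(1-)\|\le\delta$, and likewise for $y$.

\emph{Step 3: matching the large jumps.} Assume now that $w\notin N_2(6\eps,\delta)$ and put $\eta=2\delta$. Let
$[s_0,s_1]$ be the gap of $x$ at $t$, and let $s\in[s_0,s_1]$ be a point that is not interior to a gap of $y$. Then
$Z'(s)\in S$, and $Z'(s)$ is $6\eps$-optimal at $t$ by~\eqref{eq:same}. So are $z^-(t)$ and $z(t)$. Thus two of the
points $X(s_0)$, $X(s_1)$, $Y(s)$ are within $\delta$ of each other. With~\eqref{eq:close}, this gives
\begin{equation}\label{eq:ends}
\min\big(\|X(s)-X(s_0)\|,\ \|X(s)-X(s_1)\|\big)\le\eta .
\end{equation}

Say that a gap of $x$ and a gap of $y$ are \emph{matched} if their intersection is an interval $[c,d]$ with
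$\|X(d)-X(c)\|>\eta$ and $\|Y(d)-Y(c)\|>\eta$. The following two facts hold for a gap $[s_0,s_1]$ of $x$, and
symmetrically for the gaps of $y$.
\begin{enumerate}[(1)]
\item If it is matched, then $\|X(c)-X(s_0)\|\le\eta$ and $\|X(d)-X(s_1)\|\le\eta$. Indeed, either $c=s_0$, or $c$ is an
endpoint of a gap of $y$. In the second case \eqref{eq:ends} applies at $c$, while $\|X(c)-X(s_1)\|>\eta$. The argument
for $d$ is the same. In particular, a gap is matched with at most one other gap.
\item If $\|X(s_1)-X(s_0)\|>5\eta$, it is matched. Indeed, the open subinterval on which \eqref{eq:ends} fails is covered
by the interiors of the gaps of $y$. Being connected, it lies in one of them. Across this subinterval $X$ moves by more
than $3\eta$. By~\eqref{eq:close}, both $X$ and $Y$ move by more than $\eta$ across the intersection of the two gaps.
\end{enumerate}
There are finitely many matched pairs, because $x$ is c\`adl\`ag. By Step~2, none involves a gap at $t=1$. List their
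intersections $[c_i,d_i]$, $1\le i\le N$, in increasing order. By (1), the corresponding jump times of $x$ and $y$
satisfy $0<t_1<\dots<t_N<1$ and $0<t'_1<\dots<t'_N<1$. Set $d_0=-2R$, $c_{N+1}=2R$, $t_0=t'_0=0$ and
$t_{N+1}=t'_{N+1}=1$.

\emph{Step 4: the time change.} Fix $0\le i\le N$. The function $\tau$ maps $[d_i,c_{i+1}]$ onto $[t_i,t_{i+1}]$. For
$s\in[d_i,c_{i+1}]$ and $t=\tau(s)$, facts (1) and (2) give
\begin{equation}\label{eq:block}
\|X(s)-x(t)\|\le5\eta\ \text{ if }t<t_{i+1},\qquad\|X(s)-x(t-)\|\le5\eta\ \text{ if }t>t_i .
\end{equation}
For $\nu\in(0,1)$, let $\tau_\nu=(1-\nu)\tau+\nu\psi$, where $\psi$ is the increasing affine bijection from
$[d_i,c_{i+1}]$ to $[t_i,t_{i+1}]$. This is an increasing homeomorphism between these intervals. Suppose that $\nu\to0$
and $s_\nu\to s$ with $s_\nu\in[d_i,c_{i+1})$. Then $\tau_\nu(s_\nu)$ lies in $[t_i,t_{i+1})$ and tends to $\tau(s)$. So
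each cluster point of $x(\tau_\nu(s_\nu))$ is one of the points controlled by~\eqref{eq:block}. By compactness and the
continuity of $X$,
\[
\limsup_{\nu\to0}\ \sup_{s\in[d_i,c_{i+1})}\|x(\tau_\nu(s))-X(s)\|\le5\eta .
\]
Define $\tau'_\nu$ from $y$ in the same way, and let $\lambda_\nu=\tau'_\nu\circ\tau_\nu^{-1}$ on each $[t_i,t_{i+1}]$.
This defines an increasing homeomorphism of $[0,1]$. By~\eqref{eq:close}, we have $\sup_t|\lambda_\nu(t)-t|\le\delta$
and $\|x(1)-y(1)\|\le\delta$. Therefore
\[
\limsup_{\nu\to0}\ \sup_t\|x(t)-y(\lambda_\nu(t))\|\le10\eta+\delta=21\delta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:argmin}]
We may assume $\eps\le1/(4B)$, since otherwise the probability bounds are trivial for $C\ge2\sqrt B$. Fix an integer
$j\ge1$ and consider the values $w$ of $W$ with $\|w\|\le j$.

\emph{Step 1: reduction to an affine family.} If $\rho$ satisfies~\eqref{eq:rho}, then
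\begin{equation}\label{eq:loc}
\LL'(u,t)\ge\frac{\|u\|^2}{2B}-j\|u\|-B-1>1\qquad\text{for }\|u\|>6Bj ,
\end{equation}
whereas $\LL'(0,t)\le\eps\le1/4$. Hence $\eps$-selections take their values in $U^j=\{u\in U:\|u\|\le6Bj\}$, and
minimizing sequences of $\LL(\cdot,t)$ eventually lie in $U^j$.

Put $b=B(1+6Bj)^2$ and $R=2b$. Put $b_0=0$ in the linear case and $b_0=b$ otherwise. For $u\in U^j$, the function
$\dot H(u,\cdot)$ is $b_0$-Lipschitz. Let $S$ be the closure of the bounded set of points
\[
\zeta(u,r)=\big(u,\ \dot H(u,r)-b_0r,\ H(u,r)-r\dot H(u,r)+b_0r^2/2\big),\qquad u\in U^j,\ r\in[0,1].
\]
This set fits the framework of Section~\ref{sec:affine}. In the linear case $\zeta(u,r)=(u,K(u),u^T\Gamma u)$, so
Proposition~\ref{prop:three} applies. By Taylor's inequality, for $t\in[0,1]$,
\[
\ell_{\zeta(u,r)}(w,t)+\frac{b_0t^2}2=w^Tu+H(u,r)+(t-r)\dot H(u,r)+\frac{b_0(t-r)^2}2\ \ge\ \LL(u,t),
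\]
with equality for $r=t$. Thus $m(w,t)=\inf_u\LL(u,t)-b_0t^2/2$, and the minimizers of $\LL(\cdot,t)$ are exactly the
$u$-components of the points of $S$ that are optimal at $t$.

Let $y$ be an $\eps$-selection. By~\eqref{eq:rho} and~\eqref{eq:near}, the point $\zeta(y(t),t)$ is $3b\eps$-optimal at
$t$, and hence $R^2\eps$-optimal. Let $k(t)$ be its $k$-component. Suppose that $y$ is an $\eps$-path, and let $t<t'$.
Two applications of~\eqref{eq:coh} give
\[
\LL'(y(t'),t')-\LL'(y(t'),t)\le\LL'(y(t),t')-\LL'(y(t),t).
\]
Dividing by $t'-t$ and using~\eqref{eq:rho}, we get
\[
\dot H(y(t'),t')-\frac{b_0(t'-t)}2-b\sqrt\eps\ \le\ \dot H(y(t),t)+\frac{b_0(t'-t)}2+b\sqrt\eps .
\]
That is, $k(t')\le k(t)+R\sqrt\eps$. Taking $\kappa(t)=\inf_{r\le t}k(r)$, we conclude that every $\eps$-path is an
$R^2\eps$-chain.

\emph{Step 2: proof of (a).} By Proposition~\ref{prop:two}, the Borel set
$N=\bigcup_{l\ge1}\bigcap_{i\ge1}N_1(1/i,1/l)$ is Lebesgue-null. Let $w\notin N$. Two points of $\bar S$ that are optimal
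at the same $t\in[0,1]$ and have the same $k$ are at a common level, for every value of $\eps$. They therefore have the
same $u$, and so they are equal. Using the levels $\pm2R$, we see likewise that the minimizer is unique at $t=0$ and at
$t=1$.

Among the points of $S$ that are optimal at $t$, let $z(t)$ have the least $k$ and $z^-(t)$ the greatest. If $z$ is
optimal at $t$ and $z'$ is optimal at $t'>t$, adding the two optimality inequalities gives $k'\le k$. Cluster points of
$z(t')$ as $t'\to t$ are optimal at $t$. Hence $z(t')\to z(t)$ as $t'\downarrow t$, and $z(t')\to z^-(t)$ as
$t'\uparrow t$. The $u$-component $\hu$ of $z(\cdot)$ is thus a c\`adl\`ag path of minimizers, and it is an
$\eps'$-chain for every $\eps'>0$.

A point that is optimal at $t$ has the same $k$ as some point of $[z^-(t),z(t)]$, so it equals that point. Therefore all
minimizers lie on $[\hu(t-),\hu(t)]$. In the linear case $a=u^T\Gamma u$ on $S$, and strict convexity excludes
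minimizers other than the endpoints. Any c\`adl\`ag path of minimizers agrees with $\hu$ at $t=1$ and at the continuity
points of $\hu$, hence everywhere. In particular $\hu$ does not depend on $j$.

If $w'\notin N$ and $\|w'\|\le j$, the path associated with $w'$ is a $2R\|w-w'\|$-chain for $w$. By
Proposition~\ref{prop:paths}(a), the map $w\mapsto\hu$ is therefore $\dM$-continuous on $\{\|w\|\le j\}\setminus N$. As
$j$ is arbitrary, this gives measurability and proves (a).

\emph{Step 3: proof of (b) and (c).} Let $E_j=N\cup N_1(R^2\eps,\delta)$ if $5R\sqrt\eps\le\delta$, and $E_j=[-R,R]^p$
otherwise. In both cases $|E_j|\lesssim\sqrt\eps/\delta^2$. For $\|w\|\le j$ and $w\notin E_j$, the conclusions of (b)
follow from Step~1 and Proposition~\ref{prop:paths}(a) with $x=\hu$. Since $R$ is a polynomial in $j$, the probability
that $W\in E_j$ and $j-1\le\|W\|\le j$ for some $j$ is at most
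\[
\sum_{j\ge1}Be^{-(j-1)/B}\,|E_j|\le C\sqrt\eps/\delta^2 .
\]
This proves (b). In the linear case, add $N_2(6R^2\eps,\delta)$ to $E_j$ when $5R\sqrt\eps\le\delta$. By
Propositions~\ref{prop:three} and~\ref{prop:paths}(b), every $\eps$-path satisfies $\dJ(y,\hu)\le21\delta$ outside an
event of probability at most $C(\sqrt\eps/\delta^2+\eps/\delta^5)$. Replacing $\delta$ by $\delta/21$ gives (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
(a) Put $\delta=\eps^{1/6}$, $\alpha=\sqrt\eps/10$ and $U=\delta\mathbb Z\times\R\times\{0\}^{p-2}$. Let $e(u)=1$ if
$u_1/\delta$ is odd, and $e(u)=0$ otherwise. Let $\Gamma$ be the identity, and set
\[
K(u)=-2u_2+\alpha\,e(u),\qquad\rho(u)=\eps\,e(u)\cos(u_2/\sqrt\eps).
\]
Both $H$ and $H+\rho$ are continuous on the closed set $U$ and satisfy Assumption~\ref{as:limit} with a constant $B$
independent of $\eps$. Let $\hu$ and $y$ be their paths, given by Theorem~\ref{th:argmin}(a). With $\xi=-W_1/2$ and
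$\mu(t)=t-W_2/2$, we have, up to a term that does not depend on $u$,
\[
\LL(u,t)=(u_1-\xi)^2+(u_2-\mu(t))^2+\alpha t\,e(u).
\]
Let $\xi_0$ and $\xi_1$ be the even and odd multiples of $\delta$ nearest to $\xi$. Almost surely they are unique and
$|\xi_0-\xi_1|=\delta$. Put $g=(\xi_1-\xi)^2-(\xi_0-\xi)^2$. The first coordinate of $\hu(t)$ is $\xi_1$ when
$g+\alpha t<0$ and $\xi_0$ when $g+\alpha t>0$. Hence $\hu$ belongs almost surely to the set $\mathcal F$ of paths with
a monotone first coordinate.

For $y$, the choice between $\xi_1$ and $\xi_0$ is governed by the sign of
\[
g+\alpha t+\eps\,\Psi(\mu(t)/\sqrt\eps),\qquad\text{where}\quad\Psi(x)=\min_v\{(v-x)^2+\cos v\}.
\]
For each integer $l$ we have $\Psi(l\pi)=(-1)^l$, because $v^2+\cos v\ge1$ and $\cos v\ge-1$. Consider the event
$E=\{-\alpha/2\le g\le0\}$. On $E$, let $t_0=-g/\alpha$. For small $\eps$, the interval $[t_0,t_0+3\pi\sqrt\eps]$ lies in
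$[0,1]$, and on it $0\le g+\alpha t\le3\pi\eps/10<\eps$. It contains three weights at which $\mu(t)/\sqrt\eps$ equals
three consecutive multiples of $\pi$. At these weights the first coordinate of $y$ alternates between $\xi_0$ and
$\xi_1$. The first coordinate of any parametrization of a path in $\mathcal F$ is monotone, so
$\dM(y,\mathcal F)\ge\delta/2$ on $E$.

As a function of $\xi$, the quantity $g$ maps each interval $[i\delta,(i+1)\delta]$ affinely onto
$[-\delta^2,\delta^2]$. The event $E$ thus occupies a fraction $\alpha/(4\delta^2)=\delta/40$ of each such interval. The
density of $\xi$ is bounded below on $[-1,1]$, so $P(E)\ge c'\delta$ for an absolute constant $c'>0$. The Prokhorov
distance for $\dM$ is therefore at least $\min(1/2,c')\,\delta$. The same bound holds for $\dJ$, as $\dJ\ge\dM$.

(b) Here $\dot H(u,t)=2\min(t,|u|)$, and Assumption~\ref{as:limit} holds. The function $H(\cdot,t)$ is convex: it equals
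$2t|u|$ for $|u|\le t$ and $u^2+t^2$ otherwise. Hence $\hu(t)=-(W/2)\one_{\{t<|W|/2\}}$. The perturbed contrast is
jointly continuous and strongly convex in $u$, so $y$ is continuous. The $\Jone$ distance from a continuous path to
$\hu$ is at least half the size of the jump of $\hu$.
\end{proof}

In the last two proofs we use Strassen's theorem \cite[Section~11.6]{Dud} in the following form. If $V$ and $V'$ are
random vectors with $\dP(V,V')\le\eta$, then on the product of the probability space of $V$ with $[0,1]$ there is a copy
$\widetilde V$ of $V'$ such that $P(\|V-\widetilde V\|>\eta)\le\eta$.

\begin{proof}[Proof of Theorem~\ref{th:clt}]
Choose $\widetilde W_n\sim\mathcal N(0,\Sigma)$ with $W_n-\widetilde W_n\to0$ in probability. By uniform consistency,
there is a deterministic sequence $r_n\to0$ with $r_n\sqrt n\to\infty$ and
$P^*(\sup_t\|\hu_n(t)\|>r_n\sqrt n)\to0$. Let $V_n$ be the closed ball of radius $r_n\sqrt n$ centered at $0$.

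(a) The vector $\widetilde W_n$ and the function $H(u,t)=u^T\Gamma u+K_n(u,t)$ on $U_n$ satisfy
Assumption~\ref{as:limit} with a constant $B$ independent of $n$. We are in the linear case if the penalty is linear.
Let $\LL$ be the corresponding contrast. Define $\rho_n=0$ outside $V_n$ and
\[
\rho_n(u)=n\{M_n(\beta+u/\sqrt n)-M_n(\beta)\}-\widetilde W_n^Tu-u^T\Gamma u,\qquad u\in U_n\cap V_n .
\]
On $U_n\cap V_n$ we have
\begin{equation}\label{eq:ident}
\LL(u,t)+\rho_n(u)=n\{\Lambda_n(\beta+u/\sqrt n,t)-\Lambda_n(\beta,t)\}.
\end{equation}
By Assumption~\ref{as:M}, there is a deterministic sequence $\eps_n\downarrow0$ such that the following statements hold
outside a set whose outer probability tends to $0$:
\begin{itemize}
\item $|\rho_n(u)|\le\eps_n\br u^2$ for all $u$;
\item for all $t$, $\hu_n(t)$ lies in $U_n\cap V_n$ and minimizes~\eqref{eq:ident} over this set up to $\eps_n$;
\item $r_n\sqrt n\ge6B(1+\|\widetilde W_n\|)$.
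\end{itemize}
By~\eqref{eq:loc}, the points outside $V_n$ then do not affect the infimum of $\LL+\rho_n$. So $\hu_n$ is an
$\eps_n$-selection. It is an $\eps_n$-path if $\hb_n$ is c\`adl\`ag and coherent. Theorem~\ref{th:argmin} with
$\delta_n=\eps_n^{1/6}$ proves (a).

(b) For large $n$ we have $V_n\subset U_n$. The limit $K_\infty$ inherits the bounds of Assumption~\ref{as:M}(ii) on all
of $\R^p$. On $V_n$, the difference $|\dot K_n-\dot K_\infty|$ is at most $2B_0\br u$, and it tends to $0$ uniformly on
compact sets. Hence
\[
\sup_{u\in V_n,\ t\in[0,1]}|\dot K_n(u,t)-\dot K_\infty(u,t)|/\br u^2\to0 .
\]
Repeat the proof of (a) with $U=\R^p$, with $K_\infty$ in place of $K_n$, and with $K_n-K_\infty$ added to $\rho_n$ on
$V_n$. Identity~\eqref{eq:ident} is unchanged, and \eqref{eq:rho} holds if $\eps_n$ tends to $0$ slowly enough. We
obtain $d(\hu_n,\hu^{(n)})=o_{P^*}(1)$, where $\hu^{(n)}$ is the copy of $\hu$ built from $\widetilde W_n$. This proves
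(b).

(c) In the setting of (b), $\hu_n$ is an $\eps_n$-selection even if it is neither c\`adl\`ag nor coherent. By
Theorem~\ref{th:argmin}(b), outside a set of vanishing outer probability,
\[
\sup_{t\in T}\|\hu_n(t)-\hu^{(n)}(t)\|\le\delta_n+
\sup\big\{\|\hu^{(n)}(t)-\hu^{(n)}(t')\|:\ t\in T,\ |t-t'|\le2\delta_n\big\}.
\]
Almost surely $\hu$ is continuous at every point of the compact set $T$. Since $\hu^{(n)}$ has the law of $\hu$, the last
term tends to $0$ in probability. The restriction of $\hu$ to $T$ is a Borel random element of $C(T,\R^p)$, and (c)
follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ls}]
Let $K^{(n)}(u)$ be the right-hand side of~\eqref{eq:Kbridge}. It satisfies $|K^{(n)}(u)|\le p\br u$ for all $u$, $n$,
$\beta$ and $\gamma\in[0,1]$. Thus $\LL(u,t)=W^Tu+u^T\Gamma u+tK^{(n)}(u)$ satisfies Assumption~\ref{as:limit} on $\R^p$,
in the linear case, with $B$ depending only on $p$, $\Gamma$ and $\sigma$. Its path of minimizers is $\tu_n$. The path
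$\sqrt n(\hb_n-\beta)$ exactly minimizes $\LL+\rho$, where
\[
\rho(u)=(W_n-W)^Tu+u^T(\Gamma_n-\Gamma)u .
\]
Put $\eps_n=\dP(W_n,W)+\|\Gamma_n-\Gamma\|$. If $\eps_n\ge1$, the bound is trivial. Otherwise take $\eps\in(\eps_n,1]$
and couple $W$ with $W_n$ by Strassen's theorem. With probability at least $1-\eps$, the function $\rho$
satisfies~\eqref{eq:rho}, and then $\sqrt n(\hb_n-\beta)$ is an $\eps$-path. Theorem~\ref{th:argmin}(c) gives
\[
P\big(\dJ(\sqrt n(\hb_n-\beta),\tu_n)>\eps^{1/6}\big)\le\eps+2C\eps^{1/6}.
\]
Letting $\eps\downarrow\eps_n$ proves the first assertion.

For fixed $\beta$ and $\gamma<1$, the functions $K^{(n)}$ converge to $K(u)=\sum_{j:\beta_j=0}|u_j|^\gamma$ uniformly on
compact sets. With the bound $p\br u$, this gives $\sup_u|K^{(n)}(u)-K(u)|/\br u^2\to0$. Replace $K^{(n)}$ by $K$ in
$\LL$ and add $t(K^{(n)}-K)$ to $\rho$. Since $\eps_n\to0$, the same argument shows that
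$\dP(\sqrt n(\hb_n-\beta),\hu)\to0$.
\end{proof}

\end{document}
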